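\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\newcommand{\xm}{x^{\mathrm{MPC}}}
\newcommand{\um}{u^{\mathrm{MPC}}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\db}{\underline{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf A Short Proof of the Performance Bound for Continuous Time MPC
with Varying Control Horizon under Exponential Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When model predictive control (MPC) is run over a network, the control horizon
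changes from step to step. For exponentially controllable continuous time
systems and MPC without terminal constraints or costs, Gr\"une, Pannek and
Worthmann proved that a positive performance index for a control horizon
$\db\le T/2$ remains valid for horizons varying in $[\db,T-\db]$, where $T$ is
the prediction horizon. Their proof takes a limit of discrete time results. We
give a short, self-contained proof under the same assumptions, which include
existence of minimizers. Asymptotic stability follows if the value function is
bounded away from zero outside each neighborhood of the equilibrium, as it is
for continuous dynamics and a bounded control set. An example shows that this
proviso cannot be omitted.
\end{abstract}

\section{Introduction}

In a networked control system, delays and lost packets determine when the
actuator receives new data. Model predictive control (MPC) copes well with this
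situation, because each optimization yields an input on a whole prediction
horizon $T$, which the actuator can follow until the next one arrives, see,
e.g., \cite{GPW09}. The length $\delta$ of the piece actually applied, the
control horizon, is then dictated by the network. Guarantees are therefore
needed which hold however $\delta$ varies within a known range.

For continuous time MPC without terminal constraints or costs and with fixed
$\delta$, Reble and Allg\"ower \cite{RA12} derived an explicit performance
index $\alpha_{T,\delta}$ from a controllability condition, extending the
discrete time theory of \cite{G09,GPSW10}. Under exponential controllability,
Gr\"une, Pannek and Worthmann \cite[Theorem~7]{GPW12} showed that a positive
index for $\db\le T/2$ is valid for all sequences of control horizons in
$[\db,T-\db]$. Their key step is monotonicity of $\alpha_{T,\delta}$ on
$(0,T/2]$. They reduce it to rational horizons, refine a time grid, and invoke
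a convergence theorem from \cite{WRGA14} and the discrete time monotonicity
theorem from \cite{GPSW10}. The passage from the index to the closed loop is
referred to \cite{RA12,GPSW10}. The later paper \cite{BPW} quotes monotonicity
from \cite{GPW12}, and we know of no other proof.

Our aim is to prove this theorem without any of these auxiliary results. The
index has the form $1-\kappa(\delta)\kappa(T-\delta)$, and two observations on
the function $\kappa$ suffice. First, $\kappa'/\kappa$ is a function symmetric
about $T/2$ times a secant slope of a convex power, which gives monotonicity.
Second, $\kappa(\delta)$ bounds the relative increase of the optimal cost when
the horizon grows from $T-\delta$ to $T$. Applying this one bound to the head
and to the tail of an optimal trajectory gives the relaxed Lyapunov inequality
of \cite{RA12}. Comparing optimal costs for different horizons is an idea we
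take from Gr\"une and Rantzer \cite{GR08}, and the way in which controllability
enters the comparison is that of \cite{G09,RA12}.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:recap} recalls
the controllability condition and the index. Section~\ref{sec:results} contains
the proof and deduces asymptotic stability under a positivity condition on the
value function. The role of this condition is shown by an example in
Section~\ref{sec:example}, after which we conclude.

\section{Problem setting}\label{sec:setting}

Let a control system
\begin{equation}\label{eq:sys}
  \dot x(t)=f(x(t),u(t))
\end{equation}
and constraint sets $X\subset\R^n$, $U\subset\R^m$ be given. Controls are
measurable and locally bounded. Any subclass closed under restriction, shift
and concatenation may be used instead. The solution with initial value $x$,
assumed unique, is written $x(t;x,u)$. The set $\Uc_x([0,s))$ of admissible
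controls consists of those $u:[0,s)\to U$ whose solution exists and lies in $X$
on $[0,s]$. A control belongs to $\Uc_x([0,\infty))$ if it is admissible on
every interval $[0,s)$.

The target is an equilibrium $\xs\in X$ with $f(\xs,\us)=0$ for some
$\us\in U$. The running cost $\ell:\R^n\times\R^m\to\R_{\ge0}$ is continuous
and satisfies
\begin{equation*}
  \ell(\xs,\us)=0,\qquad \ell(x,u)\ge\eta(\|x-\xs\|),
\end{equation*}
where $\eta$ is continuous, strictly increasing and unbounded with $\eta(0)=0$.
For $s\in[0,\infty]$ we put
\begin{align*}
  J_s(x,u)&:=\int_0^s\ell(x(t;x,u),u(t))\,dt,\\
  V_s(x)&:=\inf_{u\in\Uc_x([0,s))}J_s(x,u).
\end{align*}

Fix a prediction horizon $T>0$. Given $x_0\in X$ and control horizons
$(\delta_i)_{i\in\N_0}\subset(0,T)$, MPC starts at time $t_0=0$ and repeats
the following steps for $i=0,1,\dots$
\begin{itemize}
  \item Choose $u_i\in\Uc_{x_i}([0,T))$ with $J_T(x_i,u_i)=V_T(x_i)$.
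  \item Apply $\um(t):=u_i(t-t_i)$ for $t\in[t_i,t_i+\delta_i)$.
  \item Set $t_{i+1}:=t_i+\delta_i$ and $x_{i+1}:=x(\delta_i;x_i,u_i)$.
\end{itemize}
As in \cite{GPW12}, we assume throughout that the minimizers $u_i$ exist. The
closed loop trajectory is denoted by $\xm$ and its cost by
\begin{equation*}
  J^{\mathrm{MPC}}_\infty(x_0):=\int_0^\infty\ell(\xm(t),\um(t))\,dt .
\end{equation*}
In the nominal analysis of the prediction consistent schemes of
\cite{GPW09,GPW12}, the network appears only through the sequence $(\delta_i)$,
so no model of it is needed here.

\section{Recap}\label{sec:recap}

We use the exponential controllability condition of \cite{RA12,GPW12}. Let
$\ell^\star(x):=\inf_{u\in U}\ell(x,u)$.

\begin{assumption}\label{ass}
There are $C\ge1$ and $\mu>0$ such that every $x\in X$ admits a control
$u_x\in\Uc_x([0,\infty))$ with
\begin{equation*}
  \ell(x(t;x,u_x),u_x(t))\le Ce^{-\mu t}\ell^\star(x)\quad\text{for all }t\ge0.
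\end{equation*}
\end{assumption}

Only the integrated form of this condition will be needed:
\begin{equation}\label{eq:B}
  V_t(x)\le B(t)\ell^\star(x),\qquad B(t):=\frac C\mu\,(1-e^{-\mu t}).
\end{equation}
For $\delta\in(0,T)$, the performance index of \cite{RA12}, as given in
\cite[Formula~(7)]{GPW12}, can be written as
\begin{equation}\label{eq:alpha}
  \alpha_{T,\delta}=1-\kappa(\delta)\,\kappa(T-\delta),
\end{equation}
where
\begin{equation*}
  \kappa(t):=\frac{q(t)}{1-q(t)},\qquad
  q(t):=\left(\frac{e^{\mu t}-1}{e^{\mu T}-1}\right)^{1/C}.
\end{equation*}
The function $q$ increases strictly from $q(0)=0$ to $q(T)=1$, so $\kappa$ is
positive on $(0,T)$. Its definition gives, for $t\in(0,T]$,
\begin{align}
  \frac{q'(t)}{q(t)}&=\frac{\mu e^{\mu t}}{C(e^{\mu t}-1)}=\frac1{B(t)},
  \label{eq:q1}\\
  1-q(t)^C&=\frac{e^{\mu T}-e^{\mu t}}{e^{\mu T}-1}=\frac{B(T-t)}{B(T)}.
  \label{eq:q2}
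\end{align}
The main result of \cite{RA12} bounds $J^{\mathrm{MPC}}_\infty$ by
$V_\infty/\alpha_{T,\delta}$ if the control horizon $\delta$ is constant and
$\alpha_{T,\delta}>0$. We do not use this bound. It is a special case of
Theorem~\ref{thm:main} below.

\section{Results}\label{sec:results}

We first study how the index depends on $\delta$, and then connect it to the
closed loop. The following statement is
\cite[Corollary~4 and Proposition~5]{GPW12}.

\begin{proposition}\label{prop:mono}
Let $C\ge1$ and $\mu>0$. Then $\alpha_{T,\delta}=\alpha_{T,T-\delta}$, and
$\delta\mapsto\alpha_{T,\delta}$ is nondecreasing on $(0,T/2]$.
\end{proposition}

\begin{proof}
Symmetry is evident from \eqref{eq:alpha}. Since
$\kappa'/\kappa=q'/(q(1-q))$, Identities \eqref{eq:q1} and \eqref{eq:q2} yield
\begin{align*}
  \frac{\kappa'(t)}{\kappa(t)}
  &=\frac1{B(t)(1-q(t))}\\
  &=\frac{B(T)}{B(t)B(T-t)}\cdot\frac{1-q(t)^C}{1-q(t)} .
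\end{align*}
The first factor is positive and unchanged under $t\mapsto T-t$. The second is
the slope of the secant of the convex function $y\mapsto y^C$ over $[q(t),1]$,
and hence nondecreasing in $t$. For $\delta\le T/2$ we therefore have
\begin{equation*}
  \frac{d}{d\delta}\ln(1-\alpha_{T,\delta})
  =\frac{\kappa'(\delta)}{\kappa(\delta)}
   -\frac{\kappa'(T-\delta)}{\kappa(T-\delta)}\le0 ,
\end{equation*}
which proves the claim.
\end{proof}

\begin{remark}
If $C>1$, then $y^C$ is strictly convex, and the same proof shows that
$\alpha_{T,\delta}$ is strictly increasing on $(0,T/2]$. If $C=1$, all secant
slopes equal one and $\alpha_{T,\delta}$ is constant. Its value is then
$1-\kappa(T/2)^2=1-e^{-\mu T}$.
\end{remark}

The next lemma explains the meaning of $\kappa$. The control in it need not be
optimal.

\begin{lemma}\label{lem:ext}
Let Assumption~\ref{ass} hold. For all $x\in X$, $s\in(0,T)$ and
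$u\in\Uc_x([0,s))$,
\begin{equation}\label{eq:ext}
  V_T(x)-J_s(x,u)\le\kappa(T-s)\,J_s(x,u).
\end{equation}
\end{lemma}

\begin{proof}
For $t\in[0,s]$ write $x(t):=x(t;x,u)$ and $W(t):=V_T(x)-J_t(x,u)$. We may
follow $u$ until time $t$ and continue with any control admissible for $x(t)$.
Together with \eqref{eq:B}, this shows that for almost all $t$
\begin{align*}
  W(t)\le V_{T-t}(x(t))&\le B(T-t)\,\ell(x(t),u(t))\\
  &=-B(T-t)\,\dot W(t).
\end{align*}
The function $W(t)/q(T-t)$ is absolutely continuous on $[0,s]$, and by
\eqref{eq:q1} it satisfies
\begin{equation*}
  \frac{d}{dt}\,\frac{W(t)}{q(T-t)}
  =\frac{\dot W(t)+W(t)/B(T-t)}{q(T-t)}\le0
\end{equation*}
almost everywhere. As $q(T)=1$, it follows that
\begin{equation*}
  W(s)\le q(T-s)W(0)=q(T-s)\bigl(W(s)+J_s(x,u)\bigr).
\end{equation*}
Solving for $W(s)$ gives \eqref{eq:ext}.
\end{proof}

Each of the two factors in \eqref{eq:alpha} comes from one application of this
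lemma. The outcome is the relaxed Lyapunov inequality of \cite{RA12}.

\begin{proposition}\label{prop:lyap}
Let Assumption~\ref{ass} hold. Let $x\in X$, $\delta\in(0,T)$, and let
$u\in\Uc_x([0,T))$ satisfy $J_T(x,u)=V_T(x)$. Then $x^+:=x(\delta;x,u)$
satisfies
\begin{equation*}
  V_T(x^+)\le V_T(x)-\alpha_{T,\delta}\,J_\delta(x,u).
\end{equation*}
\end{proposition}

\begin{proof}
Split $V_T(x)=H+R$ into the cost $H:=J_\delta(x,u)$ of the head and the cost
$R:=J_{T-\delta}(x^+,u(\delta+\cdot))$ of the tail. Lemma~\ref{lem:ext},
applied at $x$ with $s=\delta$ and at $x^+$ with $s=T-\delta$, gives
\begin{equation*}
  R\le\kappa(T-\delta)H\qquad\text{and}\qquad V_T(x^+)-R\le\kappa(\delta)R .
\end{equation*}
Hence $V_T(x^+)\le R+\kappa(\delta)\kappa(T-\delta)H
=V_T(x)-\alpha_{T,\delta}H$.
\end{proof}

Summation along the closed loop now gives the main theorem
\cite[Theorem~7]{GPW12}.

\begin{theorem}\label{thm:main}
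Suppose that Assumption~\ref{ass} is satisfied and that
$\alpha_{T,\db}\ge\ab>0$ for some $\db\in(0,T)$. Put $d:=\min\{\db,T-\db\}$.
Then $\alpha_{T,\delta}\ge\ab$ for all $\delta\in[d,T-d]$. Moreover, for every
$x_0\in X$ and every sequence $(\delta_i)_{i\in\N_0}\subset[d,T-d]$, the MPC
closed loop satisfies
\begin{equation}\label{eq:perf}
  J^{\mathrm{MPC}}_\infty(x_0)\le\frac{V_T(x_0)}{\ab}
  \le\frac{V_\infty(x_0)}{\ab}.
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:mono}. Therefore
Proposition~\ref{prop:lyap} gives, for all $i\in\N_0$,
\begin{equation}\label{eq:step}
  \ab\,J_{\delta_i}(x_i,u_i)\le V_T(x_i)-V_T(x_{i+1}).
\end{equation}
We sum over $i\ge k$. Since $V_T\ge0$ and $t_i\ge id\to\infty$, we obtain
\begin{equation}\label{eq:tail}
  \ab\int_{t_k}^\infty\ell(\xm(t),\um(t))\,dt\le V_T(x_k).
\end{equation}
The case $k=0$ is the first inequality in \eqref{eq:perf}. The second holds
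because $\ell\ge0$.
\end{proof}

This completes the proof of the theorem. In \cite{GPW12}, asymptotic stability
is inferred by using $V_T$ as a common Lyapunov function. That step presupposes
positive definiteness of $V_T$, which we state explicitly:
\begin{equation}\label{eq:pos}
  \inf\{V_T(x):x\in X,\ \|x-\xs\|\ge r\}>0\quad\forall\,r>0 .
\end{equation}

\begin{corollary}\label{cor:stab}
Under the hypotheses of Theorem~\ref{thm:main}, let
$\rho:=1-\ab/(1+\kappa(T-d))\in(0,1)$. Then
\begin{equation}\label{eq:decay}
  V_T(\xm(t))\le\rho^{\,t/T-1}\,V_T(x_0)/\ab,\qquad t\ge0 .
\end{equation}
If \eqref{eq:pos} holds, then $\xs$ is asymptotically stable for the closed
loop, i.e., it is Lyapunov stable and attracts every $x_0\in X$. Both
properties are uniform with respect to $(\delta_i)\subset[d,T-d]$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:ext} with $s=d\le\delta_i$ gives
$V_T(x_i)\le(1+\kappa(T-d))J_{\delta_i}(x_i,u_i)$, so that
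$V_T(x_{i+1})\le\rho V_T(x_i)$ by \eqref{eq:step}. Let $t\in[t_k,t_{k+1})$.
The control $\um(t+\cdot)$ is admissible for $\xm(t)$, and thus
\eqref{eq:tail} implies
\begin{equation*}
  \ab\,V_T(\xm(t))\le V_T(x_k)\le\rho^kV_T(x_0).
\end{equation*}
Since $t<(k+1)T$, this proves \eqref{eq:decay}. The right hand side of
\eqref{eq:decay} tends to zero as $t\to\infty$. It also tends to zero,
uniformly in $t$, as $x_0\to\xs$, because $V_T(x_0)\le B(T)\ell(x_0,\us)$. By
\eqref{eq:pos}, both statements carry over to $\|\xm(t)-\xs\|$.
\end{proof}

Condition \eqref{eq:pos} holds in the usual settings. The following criterion
covers continuous $f$ with bounded $U$. It also covers continuous control
affine $f$ with arbitrary $U$ if $\ell(x,u)\ge\lambda\|u-\us\|^2$ for some
$\lambda>0$.

\begin{proposition}\label{prop:pos}
Suppose that there are $M,r_0>0$ with $\|f(x,u)\|\le M(1+\ell(x,u))$ for all
$u\in U$ and all $x\in X$ with $\|x-\xs\|\le r_0$. Then \eqref{eq:pos} holds.
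\end{proposition}

\begin{proof}
It suffices to treat $r\le r_0$. Put $c:=\eta(r/2)$ and consider an admissible
trajectory on $[0,T]$ starting at distance at least $r$ from $\xs$. If it keeps
distance at least $r/2$, its cost is at least $cT$. Otherwise it crosses the
shell $r/2\le\|x-\xs\|\le r$. There $\ell\ge c$, hence
$\|f\|\le M(1+1/c)\,\ell$, and the crossing costs at least $r/(2M(1+1/c))$.
\end{proof}

\section{Example}\label{sec:example}

We show that the stability assertion of Corollary~\ref{cor:stab} is false
without \eqref{eq:pos}, even for locally Lipschitz dynamics. The example is not
needed for any of the proofs above. Let $X=\R^3$, $U=\R^2$, denote the state by
$x=(a,b,z)$, and consider
\begin{align*}
  \dot a&=-a+h(z,u_1),\\
  \dot b&=-b+\max\{a-1,0\}\,h(z,u_2),\\
  \dot z&=-z
\end{align*}
with $\ell(x,u)=\|x\|^2$. Here $h(z,v):=z^{-3}\sin(z^4v)$, extended by
$h(0,v):=0$, is a smooth function. The control $u\equiv0$ verifies
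Assumption~\ref{ass} with $C=1$ and $\mu=2$. Thus
$\alpha_{T,\delta}=1-e^{-2T}>0$ for all $\delta\in(0,T)$.

Minimizers exist for every initial value. If $z(0)=0$, the control has no
effect. Otherwise the inputs $w_j:=h(z,u_j)$, $j=1,2$, range over all
measurable functions with $|w_j(t)|\le|z(t)|^{-3}$, and these form a weakly
compact subset of $L^2(0,T)$. By variation of constants, weak convergence of a
sequence of such inputs implies uniform convergence first of $a$ and then of
$b$. Hence the infimum of $J_T$ is attained.

Now start at $x_0=(0,\varepsilon,\varepsilon)$ with small $\varepsilon>0$. The
cost due to $z$ is independent of the control, so a minimizer of $J_T$
minimizes $E:=\int_0^T(a^2+b^2)\,dt$. In three phases of length
$4\varepsilon^3$ each, move $a$ linearly to $2$, then $b$ linearly to $0$ while
$a=2$, and then $a$ linearly back to $0$. Use $w_2=0$ outside the second phase
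and $w_1=0$ after the third. This requires only $|w_j|\le\varepsilon^{-3}$ and
yields $E\le60\varepsilon^3$. On the other hand, if $a\le1$ on $[0,\delta_0]$,
then $b(t)=\varepsilon e^{-t}$ on this interval and
$E\ge\varepsilon^2(1-e^{-2\delta_0})/2$.

For small $\varepsilon$, every minimizer therefore drives $a$ above $1$ within
the first control horizon. So closed loop solutions starting arbitrarily close
to the origin leave the unit ball, although \eqref{eq:perf} and
\eqref{eq:decay} hold.

\section{Conclusions}

Under exponential controllability, the performance theorem of \cite{GPW12} for
varying control horizons follows from the convexity of $y\mapsto y^C$ and one
linear differential inequality. No discretization or limit of discrete time
results is required. The proof also accounts for the symmetry of the index:
the head and the tail of an optimal trajectory obey the same estimate, and
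replacing $\delta$ by $T-\delta$ exchanges their lengths. If $V_T$ satisfies
\eqref{eq:pos}, the same estimate yields asymptotic stability, including
between the update times.

\begin{thebibliography}{9}

\bibitem{BPW}
P.~Braun, J.~Pannek, and K.~Worthmann,
\emph{Predictive control algorithms: Stability despite shortened optimization
horizons}, arXiv:1401.3550.

\bibitem{G09}
L.~Gr\"une,
\emph{Analysis and design of unconstrained nonlinear MPC schemes for finite and
infinite dimensional systems}, SIAM J. Control Optim., 48 (2009),
pp.~1206--1228.

\bibitem{GPSW10}
L.~Gr\"une, J.~Pannek, M.~Seehafer, and K.~Worthmann,
\emph{Analysis of unconstrained nonlinear MPC schemes with time varying control
horizon}, SIAM J. Control Optim., 48 (2010), pp.~4938--4962.

\bibitem{GPW09}
L.~Gr\"une, J.~Pannek, and K.~Worthmann,
\emph{A prediction based control scheme for networked systems with delays and
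packet dropouts}, in Proc. 48th IEEE Conference on Decision and Control, 2009,
pp.~537--542.

\bibitem{GPW12}
L.~Gr\"une, J.~Pannek, and K.~Worthmann,
\emph{Ensuring stability in networked systems with nonlinear MPC for continuous
time systems}, in Proc. 51st IEEE Conference on Decision and Control, 2012.
Numbering as in arXiv:1203.6785.

\bibitem{GR08}
L.~Gr\"une and A.~Rantzer,
\emph{On the infinite horizon performance of receding horizon controllers},
IEEE Trans. Automat. Control, 53 (2008), pp.~2100--2111.

\bibitem{RA12}
M.~Reble and F.~Allg\"ower,
\emph{Unconstrained model predictive control and suboptimality estimates for
nonlinear continuous-time systems}, Automatica, 48 (2012), pp.~1812--1817.

\bibitem{WRGA14}
K.~Worthmann, M.~Reble, L.~Gr\"une, and F.~Allg\"ower,
\emph{The role of sampling for stability and performance in unconstrained
nonlinear model predictive control}, SIAM J. Control Optim., 52 (2014),
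pp.~581--605.

\end{thebibliography}

\end{document}
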